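# Reduced Error Pruning of branching programs is hard to approximate for elementary reasons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock, Elomaa and Kääriäinen showed that Reduced Error Pruning of branching programs inherits every hard gap of Set Cover. Using Feige's theorem, they excluded the approximation ratio $\log^{1-\delta}n$, for $n$ variables and any $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$. We simplify both steps. One observation on paths gives the transfer of gaps in a few lines, with uniform weights and no normalization of prunings. The same observation yields the inapproximability result directly from 3SAT, with no PCP theorem or other earlier gap result. Under the same hypothesis, this second proof excludes every fixed power of $\log n$. Both proofs use only $\mu$-branching programs.

*Keywords:* Branching program; Reduced Error Pruning; Inapproximability; Set Cover

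## 1. Introduction and definitions

A *branching program* (BP) on $n$ Boolean variables is a directed acyclic graph with a single root. Each internal node tests a variable and has one outgoing arc for each of its two values. Each leaf carries a class, 0 or 1. An *observation* gives values to the variables, and so determines a path from the root to a leaf, whose class it receives. An *example* is an observation together with a desired class. A BP is *read-once* if no path tests a variable twice. It is a *$\mu$-BP* if no two nodes test the same variable.

BPs can be far more compact classifiers than decision trees, notably in boosting [14]. Once grown, a tree is often cut back so as to minimize its error on a separate sample. This is Quinlan's Reduced Error Pruning [17], which takes polynomial time. For a BP, a *pruning* turns some internal nodes into leaves and deletes whatever can no longer be reached. The resulting problem is the following.

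- *Name*: *Minimal Branching Program Reduced Error Pruning* (MBPREP);
- *Instance*: a BP $P$ on $n$ variables, and examples with nonnegative rational weights summing to 1;
- *Feasible solutions*: the prunings $P'$ of $P$;
- *Cost function*: the *error* of $P'$, which is the total weight of the examples it misclassifies.

We use integer weights, since dividing by their sum changes no ratio. Repeated examples can be merged by adding their weights. We also let a new leaf take either class. Our results hold equally if it must take the weighted majority class of the examples reaching it, because that relabeling never increases the error. Logarithms are to base 2, and $|I|$ denotes input length.

Elomaa and Kääriäinen [6] proved that MBPREP is APX-hard. The main theorem of Nock, Elomaa and Kääriäinen [16] transfers any hard gap from Set Cover to MBPREP. Its proof uses heavy and light examples, an additional guard example, and a greedy algorithm that, through a case analysis, brings an arbitrary pruning into a normal form. The ratio $\log^{1-\delta}n$ then comes from Feige's theorem [7], which rests on the PCP theorem and parallel repetition. We know of no other proof of these results.

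In Section 2 we keep the chain-shaped graph of [16], but let each example leave the chain at its last set. The weights, the guard, the greedy algorithm and the normal form all become unnecessary. The use of one example per set and one per element follows [16], and has earlier analogues for monomials and halfspaces [10,11].

In Section 3 we remove Feige's theorem as well. Apart from the NP-completeness of 3SAT, the main tool is that distinct univariate polynomials of degree at most $m$ agree in at most $m$ points. This argument combines ideas from several sources.

- Its rules form an instance of Minimum Monotone Satisfying Assignment [1], for which PCPs give stronger gaps [4].
- Marx [15] created gaps for that problem without PCPs, by requiring that for every hash function some guess of hash values succeed; see [9,13] for recent developments. There the number of guesses is exponential in the solution size.
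- We guess only the value of one polynomial at one point. This device comes from the list decoder of Sudan, Trevisan and Vadhan [18], which builds on [2] and on self-correction along lines [3]. Lines through a common random point also appear in [8,12].

## 2. A hard gap for MBPREP from Set Cover

We start from the following problem.

- *Name*: *Minimum Set Cover* (MIN-SET-COVER);
- *Instance*: a family $C=\{C_1,\dots,C_N\}$ of finite sets with union $S$;
- *Feasible solutions*: the *covers*, that is, the subfamilies of $C$ with union $S$;
- *Cost function*: the number of sets in the cover.

Our first result contains the main theorem of [16].

**Theorem 1.** *An instance $(C,S)$ of* MIN-SET-COVER *can be transformed in polynomial time into an instance of* MBPREP *with a $\mu$-BP, $n=2|C|$ variables and unit weights, with the following property. For every $k$, covers of size at most $k$ and prunings of error at most $k$ can be computed from each other in polynomial time. Hence* MBPREP *inherits every hard gap of* MIN-SET-COVER, *with $n/2$ in place of $|C|$.*

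**Proof.** The *ladder* with exit classes $e_1,\dots,e_N\in\{0,1\}$ has internal nodes $x_1,y_1,\dots,x_N,y_N$, each testing its own variable of the same name. The root is $x_1$, and the arcs are shown in Fig. 1. The node $x_{N+1}$ is a leaf of class 1.

```
   ---> x_i -------0-------> x_{i+1} --->
         |                      ^
         1                      |
         v                      |
        y_i --------0-----------+
         |
         1
         v
   exit i (a leaf of class e_i)
```

*Fig. 1. Step $i$ of the ladder.*

For a nonempty $A\subseteq\{1,\dots,N\}$, define the observation $o(A)$ by
$$x_i=1\iff i\in A,\qquad\qquad y_i=1\iff i=\max A .$$
It visits $x_1,\dots,x_{\max A}$ and the nodes $y_i$ with $i\in A$, and ends at exit $\max A$. Write $o(i)$ for $o(\{i\})$.

**Lemma 2.** *In any pruning of a ladder, $o(A)$ reaches the same leaf as $o(i)$ for some $i\in A$.*

**Proof.** Before pruning, the set of internal nodes visited by $o(A)$ is the union of the sets visited by the $o(i)$, $i\in A$. All paths respect the order $x_1,y_1,x_2,y_2,\dots$. If the union contains a pruned node, the first such node stops both $o(A)$ and some $o(i)$, $i\in A$. Otherwise $o(A)$ and $o(\max A)$ reach the same exit. □

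Take the ladder with $N=|C|$ and all exit classes equal to 1. The examples are

- $(o(i),1)$ for each set $C_i$;
- $(o(A_s),0)$ for each $s\in S$, where $A_s=\{i: s\in C_i\}$.

Given a cover, turn $y_i$ into a leaf of class 0 for each $C_i$ in it. Every $o(A_s)$ reaches one of these leaves, and $o(i)$ does so exactly when $C_i$ is in the cover. The error therefore equals the size of the cover.

Given a pruning, choose one set for each mistake: $C_i$ if $(o(i),1)$ is misclassified, and any set containing $s$ if $(o(A_s),0)$ is misclassified. These sets also cover each $s$ whose example is classified correctly. Indeed, by Lemma 2 some $o(i)$ with $s\in C_i$ then receives class 0, so $C_i$ was chosen. Theorem 1 follows. □

If known gaps may be quoted, nothing more is needed. For some constant $\gamma>0$, approximating MIN-SET-COVER within $\gamma\log(|C|+|S|)$ is NP-hard [5]. On large instances this ratio exceeds $\log^{1-\delta}(2|C|)$, so Theorem 1 gives the bound of [16] assuming only $\mathrm P\ne\mathrm{NP}$. The next section does not use this remark.

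## 3. A hard gap for MBPREP from 3SAT

With exits of both classes, the ladder can express implications, and these suffice to create a gap directly.

**Theorem 3.** *Let $c$ be a positive integer. If* MBPREP *has a polynomial time approximation algorithm with ratio $\log^c n$, even just on ladders, then $\mathrm{NP}\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$.*

**Proof.** Let $\varphi$ be a 3SAT formula, and put $m=\lceil\log|\varphi|\rceil$. Name its variables by distinct points $w\in\{0,1\}^m$, and write each clause as $(w_1=b_1)\vee(w_2=b_2)\vee(w_3=b_3)$ with $b_k\in\{0,1\}$.

The gap will be $g=m^{2c}$. By Bertrand's postulate, choose a prime $q$ with $4g^2m<q\le 8g^2m$. Let $F$ be the field with $q$ elements, $F^*=F\setminus\{0\}$, and $\Pi$ the set of univariate polynomials over $F$ of degree at most $m$. Put $K=q^{2m}$.

We use three kinds of *items*. They are meant to describe a polynomial $f:F^m\to F$ that extends a satisfying assignment.

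- A *claim* is a triple $(u,v,p)\in F^m\times F^m\times\Pi$. It asserts that $f(u+tv)=p(t)$ for all $t\in F$.
- An *anchor* is a triple $\sigma=(z,s,a)\in F^m\times F^*\times F$. It asserts that $f(z)=a$.
- A *pair* $(\sigma;u,v,p)$ consists of an anchor and a claim, and asserts both.

Call a set $T$ of items *valid* if it obeys the following rules, which do not mention $f$.

**(R1)** For all $z\in F^m$ and $s\in F^*$: $T$ contains some anchor $(z,s,a)$.

**(R2)** For every anchor $\sigma$, every clause $\bigvee_{k=1}^3(w_k=b_k)$ and all $v_1,v_2,v_3\in F^m$: if $\sigma\in T$, then $T$ contains some pair $(\sigma;w_k,v_k,p)$ with $k\in\{1,2,3\}$ and $p(0)=b_k$.

**(R3)** For every pair $(\sigma;w,v,p)$ and every $t\in F^*$, writing $\sigma=(z,s,a)$ and $u=w+tv$: if the pair is in $T$, then $T$ contains some claim $(u,(z-u)/s,r)$ with $r(0)=p(t)$ and $r(s)=a$.

The line in the last claim passes through $u$ at parameter $0$ and through $z$ at parameter $s$. Thus (R3) ties each value $p(t)$ to the anchor.

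**Lemma 4.** *If $\varphi$ is satisfiable, some valid set contains exactly $K$ claims. If some valid set contains at most $gK$ claims, then $\varphi$ is satisfiable.*

**Proof.** Extend a satisfying assignment arbitrarily to $\{0,1\}^m$, and then to a multilinear polynomial $f$ on $F^m$. Its restriction to any line lies in $\Pi$. Let $T$ consist of the items whose assertions are true. It contains one claim for each $(u,v)$, so $K$ claims in all. Rule (R1) holds with $a=f(z)$. Rule (R2) holds by choosing a true literal and restricting $f$ to the corresponding line. Rule (R3) holds by restricting $f$ to the line it names.

Conversely, let $T$ be valid with at most $gK$ claims. The lists
$$L(u,v)=\{p:(u,v,p)\in T\}$$
have average size at most $g$. Call $u$ *ambiguous* for $(z,s)$ if two distinct members of $L(u,(z-u)/s)$ agree at $s$.

Choose $u,z\in F^m$ and $s\in F^*$ uniformly and independently. Then $u$, $v=(z-u)/s$ and $s$ are also uniform and independent. Two distinct members of $\Pi$ agree in at most $m$ points. So, given $u$ and $v$ with $|L(u,v)|=\ell$, the probability of ambiguity is at most
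$$\min\Big\{1,\frac{\ell^2m}{q-1}\Big\}\le\min\Big\{1,\Big(\frac{\ell}{2g}\Big)^2\Big\}\le\frac{\ell}{2g}.$$
The average of this bound is at most $1/2$. We may therefore fix $(z,s)$ for which at most half of all points are ambiguous. By (R1), fix $\sigma=(z,s,a)\in T$.

Let $w$ be a variable of $\varphi$. For each $t\neq0$, the point $w+tv$ is uniform when $v$ is. Hence there is a direction $v_w$ such that $w+tv_w$ is unambiguous for at least $(q-1)/2>m$ values $t\in F^*$.

Suppose that $(\sigma;w,v_w,p)$ and $(\sigma;w,v_w,p')$ both lie in $T$. For each of those values $t$, rule (R3) gives polynomials $r,r'$ in the same list, with $r(0)=p(t)$, $r'(0)=p'(t)$ and $r(s)=r'(s)=a$. Since $w+tv_w$ is unambiguous, $r=r'$. So $p$ and $p'$ agree in more than $m$ points, and $p=p'$.

Thus each variable $w$ has at most one $p$ with $(\sigma;w,v_w,p)\in T$. Give $w$ the value $p(0)$ if this $p$ exists and $p(0)\in\{0,1\}$, and the value 0 otherwise. Rule (R2), applied with $v_k=v_{w_k}$, shows that every clause is satisfied. □

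We now put the rules on a ladder. Number the items $1,\dots,N$, with claims first, pairs next and anchors last. Let $e_i=0$ for pairs and $e_i=1$ for claims and anchors. A rule of type (R1) reads "$T$ meets $U$", for a set $U$ of anchors. Every other rule is an implication "if $j\in T$, then $T$ meets $U$", in which
$$i<j\quad\text{and}\quad e_i=1-e_j\qquad\text{for all }i\in U.\tag{1}$$
The examples are

- $(o(i),1)$, of weight 1, for each claim $i$;
- $(o(U),0)$, of weight $gK+1$, for each rule of type (R1);
- $(o(U\cup\{j\}),e_j)$, of weight $gK+1$, for each implication.

**Lemma 5.** *For $k\le gK$, some pruning has error at most $k$ if and only if some valid set contains at most $k$ claims.*

**Proof.** Given a valid $T$, turn $y_i$ into a leaf of class $1-e_i$ for each $i\in T$. If $A$ meets $T$, then $o(A)$ receives class $1-e_{\min(A\cap T)}$. Otherwise it receives class $e_{\max A}$.

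If the set $U$ of a rule meets $T$, the example of that rule receives class $1-e_i$ for some $i\in U$, which is correct. If $U$ misses $T$, the rule is an implication with $j\notin T$, and its example receives the correct class $e_j$. So the only mistakes are the examples of the claims in $T$.

Given a pruning of error at most $k$, put
$$T=\{i: o(i)\text{ receives class }1-e_i\}.$$
Each claim in $T$ is a mistake, so there are at most $k$ of them. The examples of the rules each weigh more than $k$, so all are classified correctly.

For a rule of type (R1), Lemma 2 gives an anchor $i\in U$ such that $o(i)$ receives class 0, and so $i\in T$. For an implication with $j\in T$, it gives $i\in U\cup\{j\}$ such that $o(i)$ receives class $e_j$. Since $j\in T$, we have $i\ne j$, and (1) gives $i\in T$. Hence $T$ is valid. □

By Lemmas 4 and 5, the least error is at most $K$ if $\varphi$ is satisfiable, and exceeds $gK$ otherwise.

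There are $q^{O(m)}$ items and rules, and $q=m^{O(1)}$. The instance is therefore built in time
$$2^{O(m\log m)}=|\varphi|^{O(\log\log|\varphi|)}.$$
Moreover, $n=2N$ satisfies $\log n=O(m\log m)$, so $\log^c n\le m^{2c}=g$ for large $m$. An algorithm with ratio $\log^c n$ thus returns a pruning of error at most $gK$ exactly when $\varphi$ is satisfiable. This puts 3SAT, and hence all of NP, in $\mathrm{TIME}(|I|^{O(\log\log|I|)})$, and proves Theorem 3. □

Every ladder is a $\mu$-BP, and so is read-once. Replacing each example of weight $gK+1$ by that many copies of weight 1 preserves the size bound above. We obtain the following statement, which contains Theorem 4 and Corollary 5 of [16].

**Corollary 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{TIME}(|I|^{O(\log\log|I|)})$. Then no polynomial time algorithm approximates* MBPREP *within any fixed power of $\log n$, and in particular within $\log^{1-\delta}n$ for any $\delta>0$. This remains true for read-once BPs and for $\mu$-BPs, even with unweighted samples.*
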